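# TWO EQUATIONS SUFFICE: THE DIMENSION PROBLEM AND JACOBI'S ASSIGNMENT BOUND

Claude

*Autonomous unpublished manuscript*

> Suppose that a system of ordinary algebraic differential equations has its coefficients in a differential field of characteristic zero that contains a non-constant. It is shown that the system has exactly the same solutions as a system of two equations in the same unknowns. The number two cannot be lowered. Hence Ritt's dimension conjecture is true for one equation and for no larger number, and Jacobi's bound, the optimal assignment sum of the matrix of orders, fails in four or more unknowns.

## 1. INTRODUCTION

Given $n$ differential equations in $n$ unknown functions, rate equation $i$ on unknown $j$ by the order $r_{ij}$ to which that unknown appears in it. Jacobi [1] asserted that the number of arbitrary constants in the solution, when finite, is at most the largest rating sum $J$ of an assignment of equations to unknowns. He solved the assignment problem for this purpose, about a century before Kuhn [6]; the two methods are compared in [16]. The assertion presumes that each equation can determine only one unknown. The precise form of this presumption is Ritt's dimension conjecture [5, p. 178]: every component of a system of $m$ equations in $n$ unknowns has differential dimension at least $n-m$.

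Ritt proved the dimension conjecture for $m=1$ [5], and it is known for generic equations [15]. Jacobi's bound is known for linear systems and for $n=2$ [2], for first-order systems when absent unknowns are rated zero [7], and under a regularity hypothesis [14], [16]. Cohn [9] showed that the bound cannot hold in general unless the dimension conjecture does. Ritt [3] found a component of one equation in three unknowns that meets a plane in a single point, but the other components of his equation restore the expected count. The recent preprint [17] argues from a conjecture of Janet to both statements. It is not used here, and by what follows no premise that implies either statement can hold in general.

This paper determines how many equations are needed to fix $n\ge2$ unknowns. The conjectured answer is $n$. The true answer, when the coefficient field contains a non-constant, is two. Thus the dimension conjecture fails in the first case beyond Ritt's theorem.

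Several ideas come from earlier work. Lemmas 1 and 5, and the determinant used before Lemma 4, adapt the low power arguments of Ritt and Levi [4], [5]. Lemma 6 was suggested by Buium's theorem [12] that jet spaces of suitable curves with non-constant moduli are affine. The use of squares in Section 2 is related to Ferrand's doubling of curves [8]. The substitution in Section 4 is of the kind used to avoid algebraic sets of codimension two [11].

Section 2 solves a problem in one unknown over an auxiliary ring. Section 3 turns its solution into two equations in three unknowns with an isolated zero, and Section 4 removes all other zeros. The results are assembled in Section 5 and applied to Jacobi's bound in Section 6.

Throughout, $K=\mathbb Q(t)$ with $t'=1$. Braces denote rings of differential polynomials, square brackets differential ideals, and parentheses ordinary ideals. Two elements are *comaximal* if the ordinary ideal they generate contains 1. Solutions are taken in arbitrary differential extension fields. We use the basis theorem and Nullstellensatz of [5]: radical differential ideals of $F\{y_1,\dots,y_n\}$ satisfy the ascending chain condition, are finite intersections of differential primes, and are determined by their solutions.

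A *valued field* will mean a differential extension of $K$ with a complete non-Archimedean absolute value that is trivial on $K$ and satisfies $|g'|\le|g|$ for all $g$.

## 2. THE SIMPLE PROBLEM

Derivatives permit interpolation in low degree. For instance, at $f=0,1,t$ the linear form $f-tf'$ takes the values $0,1,0$, and $f'$ takes the values $0,0,1$. We shall use this freedom to build an equation of degree 22 with 70 prescribed roots.

The *order sum* of a monomial is the sum of the orders of its factors.

**LEMMA 1.** Fix $n$, $C$ and indeterminates $g_1,\dots,g_s$. Every monomial in their derivatives that has sufficiently large degree $d$ and order sum at most $Cd$ is a rational combination of products (monomial)$\cdot(g_i^n)^{(l)}$ of the same degree and order sum.

PROOF. At least half of the factors have order at most $2C$, so one of these finitely many derivatives occurs to a high power. The radical of $[g_i^n]$ is a differential ideal, so this power lies in $[g_i^n]$. Now keep the terms of the given degree and order sum. ∎

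Let
$$R=K\{P,Q,P^*,Q^*\}/[PP^*+QQ^*-1].$$
This is the ring of functions on the jets of the smooth irreducible variety $SL_2$, and so is a domain. Let $f$ be a further indeterminate. Give $P,Q$ the *weight* $\frac14$, give $P^*,Q^*$ the weight $-\frac14$, and give $f$ the weight 2. Differentiation preserves weight, and "homogeneous" refers to weight. In this section "degree" means degree in $f,f',f'',\dots$.

A *point of size* $\rho$, where $0<\rho<1$, is a differential $K$-homomorphism of $R\{f\}$ into a valued field such that $|g|\le\rho^d$ whenever $g$ is homogeneous of weight $d$. For such $g$ put $\|g\|=|g|/\rho^d$. This quantity is multiplicative and at most 1. For homogeneous elements,

$$g\in[g_1,\dots,g_s]^n\quad\text{implies}\quad\|g\|\le\max_j\|g_j\|^n.\tag{1}$$

The Simple Problem asks:

> Are there two elements of $R\{f\}$, the first monic and all their other coefficients sums of elements of positive weight, that vanish together at no point?

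Define
$$s_i=t^iP^8+t^{2i}Q^8\quad(1\le i\le70),\qquad X=\prod_i(f-s_i),\qquad \Delta_i=\prod_{j\ne i}(s_i-s_j).$$
Since $s_i-s_j=(t^i-t^j)\bigl(P^8+(t^i+t^j)Q^8\bigr)$, we have:

$$\text{the differences belonging to two distinct pairs }\{i,j\}\text{ are comaximal.}\tag{2}$$

**LEMMA 2.** Let $\mathfrak a$ be the ideal generated by the elements of $[X]$ of degree at most 8. Every $g\in R[f]$ is congruent modulo $\mathfrak a^2$ to an element of $R\{f\}$ of degree at most 21.

PROOF. The claim is that $g$ vanishes in a certain $R$-module, so we may localize $R$ at a prime, with residue field $k$. Map $R$ to $k[[\tau]]$ by $a\mapsto\tilde a=\sum a^{(j)}\tau^j/j!$ and put $v=t+\tau$. A relation $\sum a_i\tilde s_i=0$ over $k$ reads
$$a(v)\tilde P^8+a(v^2)\tilde Q^8=0,\qquad a(v)=\textstyle\sum a_iv^i.$$
As $\tilde P,\tilde Q$ are not both zero, two non-zero relations $a,b$ satisfy $(a/b)(v)=(a/b)(v^2)$. Comparison of degrees shows that $a/b$ is constant. Thus there is at most one relation, up to a factor.

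By (2), at most one pair has a difference that is not a unit. Choose a set $I$ of three indices containing that pair and an index occurring in the relation, when these exist. The $\tilde s_i$ with $i\notin I$ are linearly independent. Inverting a minor, we obtain linear forms $L_i$ in $f,f',\dots$ with $L_i(s_j)=\delta_{ij}$ for $i,j\notin I$.

Factor $X$ into $X_I=\prod_{i\in I}(f-s_i)$ and the $X_i=f-s_i$ with $i\notin I$. These factors $X_\alpha$ are pairwise comaximal. The corresponding idempotents modulo $[X]$ have derivative zero, so $[X]=\bigcap_\alpha[X_\alpha]$. Put
$$\varepsilon_i=L_iX_I/X_I(s_i),\qquad \varepsilon_I=1-\sum_{i\notin I}\varepsilon_i.$$
These have degree at most 4, and $\varepsilon_\alpha\equiv\delta_{\alpha\beta}$ modulo $[X_\beta]$. Hence $\varepsilon_\alpha X_\alpha\in\mathfrak a$, and $\varepsilon_\alpha\varepsilon_\beta\in\mathfrak a$ for $\alpha\ne\beta$.

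Expanding $(\sum\varepsilon_\alpha)^4$ gives $1\equiv\sum\varepsilon_\alpha^2m_\alpha$ modulo $\mathfrak a^2$, with $\deg m_\alpha\le8$. Let $g_\alpha$ be the remainder of $g$ on division by $X_\alpha^2$. Then $g\equiv\sum\varepsilon_\alpha^2m_\alpha g_\alpha$, which has degree at most $8+8+5$. ∎

For $\ell\in R[f]$ we now write $\ell_i$ for the value $\ell(s_i)$.

**LEMMA 3.** Let $g\in R$ be homogeneous and comaximal with $Q$, and let $d\in\frac12\mathbb Z$. There is a homogeneous $\ell\in R[f]$ of weight $d$ such that the $\ell_i$ are comaximal with each other, with $g$ and with $Q$, and such that $\Delta_i$ is the square of a homogeneous unit modulo $\ell_i$.

PROOF. The element $b=gPP^*\prod\Delta_i$ is comaximal with $Q$, so $Q$ has a homogeneous inverse $\bar Q$ modulo $b$. Choose $a=Q^\alpha\bar Q^\beta$ of weight $d/2$, with $\alpha\ge1$. It is comaximal with $b$. Define in succession
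$$b_i=g\,\ell_1\cdots\ell_{i-1}\cdot(\text{a power of }P\text{ or }P^*),\qquad \ell_i=a^2-\Delta_ib_i^2,$$
choosing the power to make $\ell_i$ homogeneous. By induction $a$ is comaximal with $\Delta_ib_i$, so $\ell_i$ is comaximal with both. Also $\Delta_i\equiv(a/b_i)^2$ modulo $\ell_i$. The polynomial $\ell=a^2-\sum b_i^2X/(f-s_i)$ takes these values. ∎

We now make four choices, in the order given. All elements chosen are homogeneous.

*First choice.* Take $\ell$ of weight $-48$ from Lemma 3, with $g=1$, and put $c=\ell^2$. Then $cX$ has weight 44. Lemma 2, applied to $cX-f^{22}$, gives

$$f^{22}+(\text{terms of degree}\le21)=cX+\sum b_{jl}\,g_jg_l,\tag{3}$$

with finitely many $g_j\in[X]$ of degree at most 8. Fix $r$ so that all $g_j$ lie in $(X,X',\dots,X^{(r)})$, and put $e=2r+1$.

*Second choice.* Take $\tilde\ell$ of weight $48e-\frac12$ from Lemma 3, with $g=\prod\ell_i$. Put
$$T=\tilde\ell^{\,2},\qquad\eta=c^eT.$$
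Then $\eta$ has weight $-1$, and the $\eta_i$ are pairwise comaximal squares.

*Third choice.* Adjoin a constant symbol $\theta$ of weight $-1$. Replace $R$ by the graded domain whose elements of weight $d$ are the series $\sum_{j\ge0}a_j\theta^j$ with $a_j\in R$ of weight $d+j$. Each point extends to this ring by $\theta\mapsto1$. Then (1) remains true, and
$$\|\theta\|=\rho.$$
An element of weight zero congruent to 1 modulo $\theta$ is a unit. Hence the elements $\sigma_i=\theta+\eta_i$ are pairwise comaximal. Put $\sigma=\prod\sigma_i$. Choose $y$ of weight 2 in the enlarged ring with
$$y\equiv s_i\pmod{\sigma_i^3}\quad\text{for all }i,$$
and put $Y=f-y$.

*Fourth choice.* Expand each $b_{jl}$ in $Y,Y',\dots$, and let $\bar b_{jl}$ be its part of degree at most 1. Subtract $\sum\bar b_{jl}g_jg_l$, which has degree at most 17, from (3). The result is

$$M=f^{22}+(\text{terms of degree}\le21)=cX+\sum_{\alpha,\beta\le r}E_{\alpha\beta}X^{(\alpha)}X^{(\beta)},\qquad E_{\alpha\beta}\in[Y]^2.\tag{4}$$

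Differentiate (4) $j$ times, for $0\le j\le2r$. Each resulting product of two derivatives of $X$ has a factor of order at most $2r$. Hence
$$M^{(j)}=\sum_{l=0}^{2r}C_{jl}X^{(l)},$$
where, modulo $[X][Y]^2$, the matrix $(C_{jl})$ is triangular with diagonal entries $c$. By Cramer's rule its determinant $Z$ satisfies

$$ZX\in[M],\qquad Z\equiv c^e\pmod{[X][Y]^2}.\tag{5}$$

Consider the pair
$$U=(U_1,U_2)=(M,\ \theta+ZT),$$
of weights $(44,-1)$, and write $\|U\|=\max(\|U_1\|,\|U_2\|)$. The next lemma confines its zeros to $Y=0$.

**LEMMA 4.** At every point, $\rho\|Y\|^2\le\|U\|$.

PROOF. Put $\beta=\|U\|/\rho$; we may suppose $\beta<1$. From $\theta X=XU_2-TZX$ and (5) we get $\|X\|\le\beta$. Since $U_2\equiv\theta+\eta$ modulo $[X]$, also $\|\theta+\eta\|\le\beta$.

By (1) and (2), at most two of the numbers $\|f-s_i\|$ are less than 1. Hence $\|f-s_i\|\le\sqrt\beta$ for some $i$. It follows in turn that $\|\sigma_i\|$, $\|y-s_i\|$ and $\|Y\|$ are at most $\sqrt\beta$. ∎

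We shall remove these zeros by perturbing $YU$. By (4) and (5), $U\equiv(cX,\theta+\eta)$ modulo $[Y]^2$. At $f=y$ the latter pair is congruent to $(0,\sigma_i)$ modulo $\sigma_i^3$, so it is divisible by $\sigma$. Therefore

$$U\equiv\sigma u+YV\pmod{[Y]^2},\tag{6}$$

where $u$ and $V$ are pairs free of $f$, of weights $(114,69)$ and $(42,-3)$. Modulo $\sigma_i^2$,
$$u_1\equiv0,\qquad u_2\,(\sigma/\sigma_i)\equiv1,\qquad V_1\equiv c_i\Delta_i.$$

Two identities are needed. For the first, evaluate at $f=y$. There $\sigma_i\equiv\theta+\eta$ modulo $y-s_i$, so $\sigma\in(X,\theta+\eta)$. Also $\theta X=X(\theta+\eta)-c^{e-1}T\cdot cX$. Thus $\theta\sigma\in(\sigma u_1,\sigma u_2)$, and there is a homogeneous pair $a$ with

$$a_1u_1+a_2u_2=\theta.\tag{7}$$

For the second, put $D=\det(u,V)=u_1V_2-u_2V_1$. Both $\Delta_i$ and $\sigma/\sigma_i$ are squares of homogeneous units modulo the ideal $(\theta,\ell_i\tilde\ell_i)$. Modulo $\sigma_i^2$, a power of this ideal lies in $(\theta)$. The geometric and binomial series therefore show that both are squares of homogeneous units modulo $\sigma_i^2$. Choose $\nu_i$ with $\nu_i^2\Delta_i\equiv\sigma/\sigma_i$, so that $D\nu_i^2\equiv-c_i$. Then choose $G_0$, of weight $-57$, with
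$$G_0\equiv\nu_i\,\ell_i^{\,e-1}\tilde\ell_i\,(\theta+\sigma_i/2)\pmod{\sigma_i^2}\quad\text{for all }i.$$
Modulo $\sigma_i^2$ we have
$$DG_0^2\equiv-\eta_i(\theta+\sigma_i/2)^2=(\theta-\sigma_i)(\theta+\sigma_i/2)^2\equiv\theta^3.$$
Hence there is an $H_0$ with

$$DG_0^2+H_0\sigma^2=\theta^3.\tag{8}$$

Put $G=\theta^{11}G_0$ and $H=\theta^{22}H_0$, and define

$$(A,B_0)=YU+Gu+\theta^{21}H_0\,(-a_2,a_1).\tag{9}$$

This pair is homogeneous of weights $(46,1)$, and $A-f^{23}$ has degree at most 22.

**THEOREM 1.** At every point, $\max(\|A\|,\|B_0\|)>\rho^{30}$.

PROOF. Suppose not, and put $\epsilon=\|Y\|$. By (9), $\epsilon\|U\|\le\rho^{11}$. Lemma 4 then gives $\epsilon^3\le\rho^{10}$, so $\epsilon<\rho^3$.

Take the scalar product of (9) with $a$, and its determinant with $u$. By (6) and (7),

$$\rho\,\|Y\sigma+G\|\le\max(\epsilon^2,\rho^{30}),\qquad\|DY^2+H\|\le\max(\epsilon^3,\rho^{30}).\tag{10}$$

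We claim that $\epsilon\le\rho^{19/2}$, and may suppose $\epsilon>0$. By (8), either $\|D\|\ge\rho^3$ or $\|\sigma\|\ge\rho^{3/2}$. In the first case $\|DY^2\|>\epsilon^3$, so the second inequality of (10) forces $\|D\|\epsilon^2\le\rho^{22}$. In the second case $\rho\|Y\sigma\|>\epsilon^2$, so the first inequality forces $\|\sigma\|\epsilon\le\rho^{11}$. The claim follows in both cases.

Consequently
$$\|G-Y\sigma\|\le\rho^{19/2},\qquad\|G+Y\sigma\|\le\rho^{18},\qquad\|DY^2+H\|\le\rho^{57/2}.$$
But (8) gives
$$\theta^{25}=D(G-Y\sigma)(G+Y\sigma)+\sigma^2(DY^2+H).$$
Hence $\rho^{25}\le\rho^{55/2}$, which is false. ∎

Discard from $A$ and $B_0$ all terms divisible by $\theta^{30}$, and then set $\theta=1$. We obtain elements of the original ring $R\{f\}$, denoted by the same letters, with $\max(|A|,|B_0|)\ge\rho^{76}$ at every point. The terms of $A$ have weight at least 46, and those of $B_0$ have weight at least 1.

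The coefficients of $B_0$ may still have negative weight. To remedy this, let $C_0$ bound the degrees and order sums of the monomials in $f,f',\dots$ occurring in $A$ and $B_0$. We reduce $B_0^n$ modulo $[A]$, for large $n$. Whenever a monomial has degree at least $n/2$, express it by Lemma 1 through derivatives of $f^{23}$, and replace $f^{23}$ by $f^{23}-A$.

Such a step lowers the degree, raises the order sum by at most $C_0$, and does not lower the weight. Each term results from at most $C_0n$ successive steps. Order sums therefore stay at most $(C_0+C_0^2)n$, and Lemma 1 applies throughout if $n$ is large.

The final result $B$ has terms of weight at least $n$ and degree less than $n/2$, so their coefficients have positive weight. Since $B_0^n-B\in[A]$, there is a fixed $C_1$ with $|B_0|^n\le\max(|B|,\rho^{-C_1}|A|)$ at every point. This answers the Simple Problem:

**THEOREM 2.** There are $A,B\in R\{f\}$ and a number $C>0$ such that:

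(a) the terms of $A-f^{23}$ have degree at most 22 and weight at least 46;

(b) the coefficients of $A-f^{23}$ and of $B$ are sums of elements of positive weight;

(c) $\max(|A|,|B|)\ge\rho^C$ at every point of size $\rho$.

## 3. THE LOCAL PROBLEM

The Local Problem asks:

> Can two equations in three unknowns have an isolated solution?

The following alternative connects this question with valued fields.

**LEMMA 5.** Let $\mathcal R$ be a differential $K$-algebra and $\mathfrak m=[g_1,\dots,g_s]$. One of the following holds.

(a) For some $n$, every $g_i^n$ lies in $\mathfrak m^{n+1}$.

(b) There is a differential $K$-homomorphism into a valued field under which all elements of $\mathcal R$ have absolute value at most 1, all $|g_i|<1$, and some $g_i\ne0$.

If (a) holds, then $(1+h)g_i^d=0$ for some $h\in\mathfrak m$, some $d$, and all $i$.

PROOF. If (a) fails, some $g=g_i$ has $g^n\notin\mathfrak m^{n+1}$ for every $n$. Give $\mathcal R$ the seminorm $a\mapsto\inf\{2^{-j}:a\in\mathfrak m^j\}$. Then $g$ has spectral radius $\frac12$. In a commutative Banach ring, the spectral radius of an element is attained by a bounded multiplicative seminorm [10, Theorem 1.3.1]. Applied to the completion, this gives such a seminorm $|\cdot|_0$ with $|g|_0=\frac12$. It is at most 1 on $\mathcal R$, so it is non-Archimedean and is trivial on subfields.

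Put $|a|=\sup_j|a^{(j)}|_0$. This is the Gauss norm of the Taylor series $\sum a^{(j)}\tau^j/j!$. It is multiplicative, being the limit of the Gauss norms of radius less than 1. Moreover $|a'|\le|a|\le1$, all $|g_i|\le\frac12$, and $|g|=\frac12$. Divide by the kernel, pass to fractions and complete. This gives (b).

Now assume (a). Write each $g_i^n$ as an $\mathcal R$-combination of monomials of degree $n+1$ in the derivatives of the $g$'s, with order sums at most $W$, where $W\ge1$. By Lemma 1, a monomial of degree $d\ge d_0$ and order sum at most $2Wd$ equals a combination of monomials of degree $d+1$ whose order sums are larger by at most $W$.

Let $I$ be the ordinary ideal generated by the $g_i^{(j)}$ with $j\le2W$. Apply this step $k$ times to a product of $d_0$ generators of $I$. Each resulting monomial has degree $d_0+k$ and order sum at most $2Wd_0+kW$, and so has at least $k/2$ factors in $I$. Hence $I^{d_0}=I^{d_0+1}$, and Nakayama's lemma gives the last assertion. ∎

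We next imitate the ring $R$ by polynomials. Fix an integer $N>C$, with $C$ as in Theorem 2. Let
$$S_0=K\{\lambda_1,\lambda_2,\lambda_3\}[p,q],\qquad p'=\lambda_1p,\quad q'=\lambda_2q,$$
graded by degree in $p,q$. Put
$$\Lambda=(p-q)(p-tq),\qquad\Omega=\Lambda'-\lambda_3\Lambda=\alpha p^2-\beta pq+\gamma q^2.$$
Here
$$\alpha=2\lambda_1-\lambda_3,\qquad\beta=1+(1+t)(\lambda_1+\lambda_2-\lambda_3),\qquad\gamma=1+t(2\lambda_2-\lambda_3).$$
Since $2t\beta-(1+t)(t\alpha+\gamma)=t-1$, the coefficients of $\Omega$ generate the unit ideal. So, therefore, do those of $\Omega^N$.

Let $\bar S=S_0/[\Omega^N]$. Let $S$ be the graded differential ring of pairs in $\bar S[1/p]\times\bar S[1/q]$ that have the same image in $\bar S[1/pq]$.

**LEMMA 6.** The elements $p,q$ are comaximal in $S$. Every homogeneous element of $S$ of degree at least $2N-1$ comes from $S_0$.

PROOF. Write $\Omega^N=\sum\omega_lp^{2N-l}q^l$. For $0\le j<2N$, the expressions
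$$v_j=-\frac{\sum_{l>j}\omega_lp^{2N-l}q^l}{p^{2N-j}q^{j+1}}=\frac{\sum_{l\le j}\omega_lp^{2N-l}q^l}{p^{2N-j}q^{j+1}}$$
define an element of $S$ of degree $-1$. With $v_{-1}=v_{2N}=0$ we have $\omega_j=qv_j-pv_{j-1}$. Hence $pp^*+qq^*=1$, where $p^*,q^*$ are combinations of the $v_j$ with coefficients in $K[\lambda_1,\lambda_2,\lambda_3]$.

A monomial in $p,q$ of degree at least $2N$ is divisible by $p^{2N-j}$ or by $q^{j+1}$, so its product with $v_j$ comes from $S_0$. Now let $s\in S$ have degree at least $2N-1$. For large $k$, both $p^ks$ and $q^ks$ come from $S_0$. Expand $s=s(pp^*+qq^*)^{2k}$ and multiply in the factors $p^*,q^*$ one at a time. Each product comes from $S_0$. ∎

Let $z$ be a new variable of degree 2. Call a polynomial in $p,q,z$ over $K\{\lambda_1,\lambda_2,\lambda_3\}$ *admissible* if each term involving $\lambda_1$, $\lambda_2$ or $\lambda_3$ (or a derivative of it) is divisible by $p$, $q$ or $z$, respectively. Put $m=4N+1$.

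**LEMMA 7.** Let finitely many homogeneous elements $a\in R$ of positive weight be given. There is a differential homomorphism $R\to S$, with $P\mapsto p^m$ and $Q\mapsto q^m$, that carries weight $w$ to degree $4mw$ and has the following property. The image of each given $a$ is represented by a homogeneous element of $S_0$ that differs from an admissible homogeneous polynomial $\hat a$ of the same degree by a multiple of $(z-\Lambda)^N$.

PROOF. Put $\pi=p\Lambda^N$. Choose $k$ so that $k-m$ exceeds the order of every derivative occurring in the given elements. The forms $\pi$ and $q$ are coprime, so by Lemma 6 they are comaximal in $S$. Write $1=\psi+\varphi$, with $\psi\in\pi^kS$ and $\varphi\in q^kS$ of degree zero. Choose $P^*\in\pi^{k-m}S$ and $Q^*\in q^{k-m}S$ of degree $-m$ with $p^mP^*=\psi$ and $q^mQ^*=\varphi$. This defines the homomorphism.

Let a given $a$ have image of degree $d$; then $d\ge m$. Modulo $q$, the relevant derivatives of $Q$ and $Q^*$ vanish, and those of $P^*$ agree with those of $p^{-m}$. Modulo $\pi$, those of $P^*$ vanish and those of $Q^*$ agree with those of $q^{-m}$. Therefore
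$$a\equiv\mu p^d\pmod q,\qquad a\equiv\sum_{j\ge0}\mu_jp^jq^{d-j}\pmod\pi,$$
with $\mu\in K\{\lambda_1\}$, $\mu_0\in K\{\lambda_2\}$ and all $\mu_j\in K\{\lambda_1,\lambda_2\}$.

Divide $p^j$ by $\pi(p,1)$ and homogenize the remainder to degree $d$. The resulting form $g_j$ is congruent to $p^jq^{d-j}$ modulo $\pi$. It is divisible by $q$, and also by $p$ if $j>0$. Hence
$$a_0=\mu\,\pi\,p^{d-2N-1}+\sum\mu_jg_j$$
is admissible, and is congruent to $a$ modulo both $q$ and $\pi$.

Thus $a=a_0+pq\Lambda^Nb$, where $b$ has degree $d-2N-2\ge2N-1$. By Lemma 6 we may take $b\in S_0$. The polynomial
$$\hat a=a_0+pq\bigl(\Lambda^N-(\Lambda-z)^N\bigr)b$$
is admissible, because its second part is divisible by $pqz$. ∎

Apply Lemma 7 to the homogeneous parts of the coefficients of $A-f^{23}$ and $B$. Introduce three unknowns by

$$p=x_1^L,\quad q=x_2^L,\quad z=x_3^L,\quad\lambda_i=Lx_i'/x_i,\quad f=z-\Lambda.\tag{11}$$

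For large $L$, admissibility makes each $\hat a$ a differential polynomial in $x_1,x_2,x_3$, and every term that involved $\lambda_i$ remains divisible by $x_i$. Its value can therefore always be computed from (11), taking $\lambda_i=0$ when $x_i=0$.

Replace each $a$ by $\hat a$ in $A$ and $B$ and make the substitution (11). This gives $\hat A,\hat B\in K\{x_1,x_2,x_3\}$, both vanishing at the origin.

**THEOREM 3.** For some $n$ and for $i=1,2,3$,

$$x_i^n\in[x_1,x_2,x_3]^{n+1}+[\hat A,\hat B].\tag{12}$$

In particular, the origin is an isolated solution of $\hat A=\hat B=0$.

PROOF. By Lemma 5 it suffices to exclude a non-zero solution in a valued field with all $|x_i|<1$. Suppose one is given. All $\lambda_i^{(j)}$ have absolute value at most 1. Put
$$\nu=\max(|p|,|q|,|z|^{1/2}),\qquad\rho=\nu^{4m}.$$
If $a$ has weight $w$, then $|\hat a|\le\rho^w$. If $|f|>\rho^2$, Theorem 2(a) shows that $f^{23}$ is strictly larger than every other term of $\hat A$, which is impossible. So $|f|\le\rho^2<\nu^2$. As $z=f+\Lambda$, it follows that $\nu=\max(|p|,|q|)$.

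From $z'=\lambda_3z$ we get $\Omega=\lambda_3f-f'$. Hence $f^N$, $\Omega^N$ and their derivatives have absolute value at most $\rho^N\nu^{2N}$.

Evaluate the elements of $S$ by representatives in $S_0[1/p]$ if $|p|=\nu$, and in $S_0[1/q]$ otherwise. An element of degree $d$ receives a value of absolute value at most $\nu^d$, determined up to an error of at most $\rho^N\nu^d$. To this accuracy evaluation respects sums, products and derivatives.

In particular, we obtain values of $P^*,Q^*$ with $|p^mP^*+q^mQ^*-1|\le\rho^N$. Divide both values by $p^mP^*+q^mQ^*$, so that the relation defining $R$ holds exactly. Together with $P=p^m$, $Q=q^m$ and $f$, they define a point of size $\rho$.

By Lemma 7, the value of each $a$ at this point differs from that of $\hat a$ by at most $\rho^N$. Since $\hat A=\hat B=0$, we get $|A|,|B|\le\rho^N<\rho^C$. This contradicts Theorem 2(c). ∎

## 4. THE GENERAL PROBLEM

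The General Problem asks:

> Can the origin be the only solution of two equations in three unknowns?

We first put the unwanted solutions in general position. Let $n_1$ exceed both the $n$ of (12) and the degrees of $\hat A$ and $\hat B$. Let $F$ be the differential field generated over $K$ by 18 differential indeterminates $\kappa_{ij},\bar\kappa_{ij}$, where $1\le i\le3$ and $0\le j\le2$. Put
$$A_1=\hat A+\sum\kappa_{ij}x_i^{n_1+j},\qquad B_1=\hat B+\sum\bar\kappa_{ij}x_i^{n_1+j}.$$
Relation (12) holds for this pair also. By Lemma 5, its solutions consist of the origin and a set $\Gamma$ that does not contain the origin and is itself defined by differential equations over $F$.

**LEMMA 8.** The set $\Gamma$ meets no coordinate axis. A line parallel to the $x_k$-axis contains at most two points of $\Gamma$ with $x_k\ne0$.

PROOF. A point of $\Gamma$ on the $x_k$-axis would express $\kappa_{k0},\bar\kappa_{k0}$ through $x_k$ and the other 16 indeterminates. Three points with $x_k\ne0$ on a parallel line would, by Vandermonde's determinant, express all six $\kappa_{kj},\bar\kappa_{kj}$ through five coordinates and the other 12 indeterminates. In either case $F$ would lie in a field of differential transcendence degree at most 17 over $K$. ∎

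Let $\Gamma_k$ be the part of $\Gamma$ on which $x_j=0$ for all $j>k$. Thus $\Gamma_3=\Gamma$, and $\Gamma_1$ is empty.

We shall use the differential form of Chevalley's theorem [13]. It concerns a differential domain that is differentially finitely generated over a differential subring containing $\mathbb Q$. It provides a non-zero $g$ in the subring such that every differential homomorphism from the subring to a differentially closed field that does not annihilate $g$ extends to the whole domain.

**LEMMA 9.** For $k=2,3$ there is an $h_k\in F\{x_1,\dots,x_{k-1}\}$ that vanishes on $\Gamma_k$ but not at the origin.

PROOF. Let $\mathfrak m_0=[x_1,\dots,x_{k-1}]$. Call a differential prime of $F\{x_1,\dots,x_{k-1}\}$ *attained* if it consists of the polynomials vanishing at some point of $\Gamma_k$. By Lemma 8, $\mathfrak m_0$ is not attained.

Suppose the lemma is false. Since $\Gamma_k$ has finitely many components, some attained prime lies in $\mathfrak m_0$. Choose a maximal such prime $\mathfrak p$, and let $g\notin\mathfrak p$ be given by Chevalley's theorem for the ring of a point that attains it. Then $g\in\mathfrak m_0$, since $\mathfrak m_0$ is not attained.

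Apply Lemma 5 to $[g]$ in the local domain $(F\{x_1,\dots,x_{k-1}\}/\mathfrak p)_{\mathfrak m_0}$. Alternative (a) would make $g$ zero there. So we obtain values of $x_1,\dots,x_{k-1}$ in a valued field $E$, of absolute value at most 1, with $0<|g|<1$. The absolute value is trivial on $F$. As $g\ne0$, these values extend to a point of $\Gamma_k$.

By Lemma 8, its coordinate $x_k$ has at most two conjugates over $E$, so it is algebraic of degree at most 2. A quadratic extension $E(\sqrt b)$ is again a valued field, because
$$|\alpha+\beta\sqrt b|=\max(|\alpha|,|\beta\sqrt b|),\qquad(\beta\sqrt b)'=\Bigl(\beta'+\frac{\beta b'}{2b}\Bigr)\sqrt b.$$
Moreover $|x_k|\le1$, since otherwise $\kappa_{k2}x_k^{n_1+2}$ would exceed every other term of $A_1$.

We may therefore pass to the residue field, which is a differential extension of $F$, and obtain another point of $\Gamma_k$. It attains the prime $\{a:|a|<1\}$. This prime contains $\mathfrak p$ and $g$. It lies in $\mathfrak m_0$, because units of the local domain have absolute value 1. This contradicts the maximality of $\mathfrak p$. ∎

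Now make the substitution
$$\xi_1=x_1,\qquad\xi_2=h_2(\xi_1)\,x_2,\qquad\xi_3=h_3(\xi_1,\xi_2)\,x_3.$$
If $\xi\in\Gamma_3$, then $h_3$ vanishes, so $\xi\in\Gamma_2$. Then $h_2$ vanishes, so $\xi\in\Gamma_1$, which is empty. If $\xi=0$, then $x_1,x_2,x_3$ vanish in turn. Hence the only solution of $A_1(\xi)=B_1(\xi)=0$ is $x=0$.

It remains to remove the indeterminates. Clear denominators in these two polynomials. By the Nullstellensatz, there are a non-zero $b\in\mathbb Q[t]\{\kappa,\bar\kappa\}$ and an exponent $d$ such that each $b\,x_i^d$ lies in the differential ideal that they generate over $\mathbb Q[t]\{\kappa,\bar\kappa\}$. Substitute elements of $\mathbb Q[t]$ for the indeterminates, keeping $b\ne0$. This is possible because finitely many derivatives of a polynomial can be prescribed at a point. The identities survive the substitution, and we have proved:

**THEOREM 4.** There are $\Phi,\Psi\in\mathbb Q[t]\{x_1,x_2,x_3\}$ whose only common zero, in any differential extension field of $\mathbb Q(t)$, is $(0,0,0)$.

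## 5. THE TWO-EQUATION METHOD

Let $F$ now be any ordinary differential field of characteristic zero that contains a non-constant $t$. Dividing the derivation by $t'$ changes neither the ring of differential polynomials nor the solutions of a system. We may therefore assume $t'=1$.

Given a system over $F$, use the basis theorem to replace it by a finite one. As long as three equations $E_1=E_2=E_3=0$ remain, replace them by
$$\Phi(E_1,E_2,E_3)=\Psi(E_1,E_2,E_3)=0.$$
Each step removes one equation and, by Theorem 4, leaves the solutions unchanged.

No further reduction is possible in general. By Ritt's component theorem [5], every component of a single non-zero differential polynomial in $n$ unknowns has differential dimension $n-1$. Thus:

**THEOREM 5.** Over an ordinary differential field of characteristic zero that contains a non-constant, every system of algebraic differential equations in finitely many unknowns has the same solutions as a system of two equations in those unknowns. The least number of equations defining a single point in $n\ge2$ unknowns is exactly two.

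Adding redundant equations to a pair that defines the origin gives:

**COROLLARY 1.** Over such a field, and for $1\le m<n$, the dimension conjecture holds for all systems of $m$ equations in $n$ unknowns if and only if $m=1$.

The non-constant cannot be omitted from Theorem 5. If all coefficients are constants, the constant solutions are defined by ordinary algebraic equations, and fewer than $n$ of these cannot isolate the origin.

## 6. AN EXAMPLE

Let $n\ge4$. By Theorem 5, choose $\Phi_n,\Psi_n$ over $\mathbb Q(t)$ whose only common zero in $n$ unknowns is the origin, and let $r$ bound their orders. For $k\ge1$, consider the $n$ equations
$$\Phi_n\bigl(y_1^{(k)},\dots,y_{n-1}^{(k)},y_n\bigr)=0,\qquad\Psi_n\bigl(y_1^{(k)},\dots,y_{n-1}^{(k)},y_n\bigr)=0,$$
$$y_1\cdots y_{n-1}\,y_n^{\,i}=0\qquad(i=1,\dots,n-2).$$
Their solutions are exactly those of $y_1^{(k)}=\dots=y_{n-1}^{(k)}=y_n=0$. There is a single component, of differential dimension zero. Its order, that is, the number of arbitrary constants, is $(n-1)k$.

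The matrix of ratings is, entry by entry, at most
$$\begin{bmatrix}k+r&\cdots&k+r&r\\k+r&\cdots&k+r&r\\0&\cdots&0&0\\\vdots&&\vdots&\vdots\\0&\cdots&0&0\end{bmatrix}.$$
Allot $k+r$ to each of the first two rows, and nothing to the other rows or to the columns. This is a cover in the sense of [6]. Hence $J\le2(k+r)$, whether an absent unknown is rated $0$ or $-\infty$. Letting $k$ increase, we obtain:

**THEOREM 6.** For every $n\ge4$, Jacobi's bound fails, under either convention for absent unknowns, for a system of $n$ non-zero equations in $n$ unknowns over $\mathbb Q(t)$. For any $\gamma<(n-1)/2$ with $\gamma>0$, the order can be made to exceed $\gamma J$.

The cover given by the column maxima, one of the two with which the Hungarian method starts, does bound the order [5, Chapter VII]. In this example its total is at most $(n-1)k+nr$, and so exceeds the true order by at most $nr$.

Jacobi's bound is true for $n\le2$ by [2]. The case of three non-zero equations in three unknowns is not decided here.
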